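\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\re}{Re}

\title{Converse Lyapunov Theory for Output-to-State Stability and a Sharp
Semigroup Criterion for the Dissipation Form in Semilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
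\maketitle

\begin{abstract}
Under the boundedness-implies-continuation (BIC) property, output-to-state
stability (OSS) is known to be equivalent to the existence of a coercive Lyapunov
function in implication form. We prove this without BIC, for all systems with
maximal trajectories. The function has exponential decay and a gain arbitrarily
close to the best one. It is Lipschitz on bounded sets if the flow and the output
map are. We then determine when the dissipation form can be added to the
equivalence. Fix a semigroup generator $A$ on a Banach space and consider all
systems $\dot x=Ax+f(x)$, $y=h(x)$, with $f,h$ Lipschitz on bounded sets and
$f(0)=0$. Every OSS system in this class has a Lyapunov function in dissipation
form if and only if the orbit segments of the semigroup are uniformly precompact.
On Hilbert spaces this means norm continuity for $t>0$, and otherwise there is a
counterexample with linear dynamics and a scalar Lipschitz output.
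\end{abstract}

\section{Introduction}

Detectability expresses that the state of a system cannot remain large while its
measurements remain small. For nonlinear systems, Sontag and Wang \cite{SW} made
this quantitative through output-to-state stability (OSS), which bounds the state
by a decaying transient plus a function of the largest past output.

\textbf{Lyapunov functions for OSS.}
An ordinary differential equation (ODE) is OSS exactly when it has a Lyapunov
function in \emph{dissipation form},
$\dot V\le-\alpha(\|x\|)+\sigma(\|y\|)$ \cite{SW,KSW}. This inequality can be
integrated, and so it yields energy estimates and state-norm estimators
\cite{KSW}. The weaker \emph{implication form} asks for decay only where the
state dominates the output.

For infinite-dimensional systems, the closest result to ours is due to Chen,
Mironchenko and Wirth \cite[Theorem~5.1]{CMW}. Assuming the
boundedness-implies-continuation (BIC) property, they show that OSS, uniform
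global asymptotic stability modulo output (UGASMO), and the existence of a
coercive Lyapunov function in implication form are equivalent. Their function is
shown to be continuous only along trajectories. Lipschitz converse theorems in
implication form are available for the related property of input-to-state
stability \cite{MW,BM}.

The dissipation form is missing from this equivalence for a good reason: it can
fail for linear OSS systems on Banach spaces \cite[Proposition~5.2]{CMWlin}. It
is suggested in \cite[Section~8]{CMW} that additional regularity is needed to
recover it. The case of analytic semigroups is left open in
\cite[Section~1]{CMWlin} already for linear systems.

\textbf{Contribution.}
We strengthen \cite[Theorem~5.1]{CMW} in two ways; see Figure~\ref{fig}.

First, Theorem~\ref{thm:A} removes BIC. We only require trajectories to be
maximal, which follows from BIC and cannot be omitted. The Lyapunov function has
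exponential decay and a nearly optimal gain. It is continuous for continuous
flows with BIC, and Lipschitz on bounded sets for Lipschitz flows and outputs.

Second, our main result, Theorem~\ref{thm:main}, identifies the regularity that
the dissipation form requires for semilinear equations whose nonlinearity and
output map are Lipschitz on bounded sets:
\emph{all OSS systems with a given generator admit the dissipation form if and
only if the semigroup has uniformly precompact orbits. On a Hilbert space, this
holds if and only if the semigroup is norm continuous for $t>0$.}
The positive part needs neither forward completeness nor compactness of the
semigroup, and it covers all analytic semigroups.

\begin{figure}[ht]
\[
\begin{array}{c}
\exists\text{ coercive OSS Lyapunov function in dissipation form}\\[3pt]
\Downarrow\ \text{\footnotesize always}\qquad\quad
\Uparrow\ \text{\footnotesize for all $f,h$ iff orbits are uniformly precompact
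(Theorem~\ref{thm:main})}\\[3pt]
\text{OSS}\iff\text{UGASMO}\\[3pt]
\Updownarrow\ \text{\footnotesize without BIC (Theorem~\ref{thm:A})}\\[3pt]
\exists\text{ regular coercive OSS Lyapunov function in implication form}
\end{array}
\]
\caption{Relations between the properties studied in this paper.}\label{fig}
\end{figure}

The obstruction to the dissipation form is an output peak of very short duration.
A supremum detects such a peak, but an integral does not. If orbit segments can be
covered by a bounded number of small balls, then some ball is occupied for a
definite amount of time. The semigroup carries these times to times at which the
output is close to its peak. If there is no such bound, we build an output that
certifies OSS through short peaks alone.

\textbf{Organization.}
Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:impl}
and~\ref{sec:diss} treat the two forms of Lyapunov functions for abstract systems.
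Section~\ref{sec:semi} contains the semigroup criterion, Section~\ref{sec:appl}
gives applications, and Section~\ref{sec:disc} relates the methods to earlier
work. Two facts on semigroups are proved in the Appendix.

\textbf{Notation.}
State spaces are real; complex spaces are regarded as real ones. We write
$\|\cdot\|$ for all norms, $B_R$ for the closed ball of radius $R$ about $0$,
$r_+=\max\{r,0\}$, and $\meas$ for Lebesgue measure. The comparison classes
$\mathcal P,\mathcal K,\Kinf,\KL$ are the usual ones, as in \cite{CMW}.

\section{Problem setting}\label{sec:setting}

\begin{definition}\label{def:sys}
A \emph{system} $\Sigma=(X,Y,\phi,h)$ consists of normed spaces $X,Y$, a
continuous map $h:X\to Y$, and continuous trajectories
$\phi(\cdot,x):[0,t_m(x))\to X$, where $t_m(x)\in(0,\infty]$ and $\phi(0,x)=x$,
such that for $0\le t\le t+s<t_m(x)$
\begin{equation}\label{eq:flow}
t_m(\phi(t,x))=t_m(x)-t,\qquad \phi(s,\phi(t,x))=\phi(t+s,x).
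\end{equation}
We assume $\phi(t,0)=0$ for all $t\ge0$ and put $y(t,x)=h(\phi(t,x))$. The system
has the \emph{BIC property} if $t_m(x)=\infty$ whenever $\phi(\cdot,x)$ is
bounded.
\end{definition}

\begin{remark}
The first identity in \eqref{eq:flow} says that trajectories are maximal. The
axioms of \cite{CMW} contain only the inequality ``$\ge$''. If it were strict,
then $t_m(x)$ would be finite and $\phi(\cdot,x)$ would be bounded, which BIC
excludes. So Definition~\ref{def:sys} includes every system covered by
\cite[Theorem~5.1]{CMW}. It also includes solutions that stay bounded in the
chosen norm but cease to exist through loss of smoothness.

Without maximality there is no converse theorem. Take $\dot x=x$ on $\R$ with
$h=0$, and set $t_m(x)=1$ for $x\neq0$. The OSS estimate below holds, but no
coercive function is nonincreasing along $t\mapsto e^tx$.
\end{remark}

The following conditions are used only to obtain regularity of Lyapunov functions.
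\begin{enumerate}
\item[(R1)] $\Sigma$ has the BIC property, the domain of $\phi$ is open in
$\R_+\times X$, and $\phi$ is continuous.
\item[(R2)] $h$ is Lipschitz on bounded sets, and for each $C>0$ there is $L>0$
with the following property. If $t\le C$, $t<t_m(x)$, $\phi([0,t],x)\subset B_C$
and $\|x'-x\|\le1/L$, then $t<t_m(x')$ and
$\|\phi(s,x')-\phi(s,x)\|\le L\|x'-x\|$ for $s\le t$.
\end{enumerate}
We call $V:X\to\R_+$ \emph{regular} if it is continuous along trajectories,
continuous in case (R1) holds, and Lipschitz on bounded sets in case (R2) holds.

\begin{definition}
$\Sigma$ is \emph{OSS} if there are $\beta\in\KL$ and $\gamma\in\Kinf$ with
\[
\|\phi(t,x)\|\le\beta(\|x\|,t)+\gamma\big(\max_{s\le t}\|y(s,x)\|\big),
\qquad x\in X,\ t<t_m(x).
\]
It is \emph{UGASMO with gain} $\rho\in\Kinf$ if there is $\theta\in\KL$ such that
$\|\phi(t,x)\|\le\theta(\|x\|,t)$ whenever $\|\phi(s,x)\|\ge\rho(\|y(s,x)\|)$ for
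all $s\in[0,t]$.
\end{definition}

\begin{definition}
Let $V:X\to\R_+$ be continuous along trajectories, with
$\psi_1(\|x\|)\le V(x)\le\psi_2(\|x\|)$ for some $\psi_1,\psi_2\in\Kinf$. Put
$\dot V(x)=\limsup_{t\downarrow0}(V(\phi(t,x))-V(x))/t$. Then $V$ is a
\emph{coercive OSS Lyapunov function}
\begin{enumerate}[(i)]
\item \emph{in implication form}, with gain $\chi\in\Kinf$, if for some
$\alpha\in\mathcal P$ we have $\dot V(x)\le-\alpha(\|x\|)$ whenever
$\|x\|\ge\chi(\|h(x)\|)$;
\item \emph{in dissipation form} if
$\dot V(x)\le-\alpha(\|x\|)+\sigma(\|h(x)\|)$ on $X$ for some
$\alpha,\sigma\in\Kinf$.
\end{enumerate}
\end{definition}

A continuous function with nonpositive upper right Dini derivative is
nonincreasing. Hence the dissipation form gives
\begin{equation}\label{eq:int}
V(\phi(t,x))+\int_0^t\alpha(\|\phi(s,x)\|)\dd s\le V(x)+\int_0^t\sigma(\|y(s,x)\|)\dd s.
\end{equation}
We use two results of \cite{CMW}, neither of which assumes BIC.

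\begin{proposition}[{\cite[Theorems~3.7 and~4.4]{CMW}}]\label{prop:known}
A system with a coercive OSS Lyapunov function in either form is OSS. A system is
OSS if and only if it is UGASMO.
\end{proposition}

\section{Converse OSS Lyapunov theorem in implication form}\label{sec:impl}

\begin{theorem}[Lyapunov criterion for OSS without BIC]\label{thm:A}
For every system $\Sigma$ as in Definition~\ref{def:sys}, the following are
equivalent:
\begin{enumerate}[(i)]
\item $\Sigma$ has a coercive OSS Lyapunov function in implication form.
\item $\Sigma$ is OSS.
\item $\Sigma$ is UGASMO.
\item $\Sigma$ has a regular coercive OSS Lyapunov function $V$ such that, for
some $\chi\in\Kinf$,
\begin{equation}\label{eq:expimpl}
\|x\|\ge\chi(\|h(x)\|)\quad\Rightarrow\quad\dot V(x)\le-V(x).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iv) implies (i). Proposition~\ref{prop:known} gives
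(i)$\Rightarrow$(ii)$\Rightarrow$(iii), and Theorem~\ref{thm:conv} below gives
(iii)$\Rightarrow$(iv).
\end{proof}

The next two lemmas serve both forms of Lyapunov functions.

\begin{lemma}\label{lem:value}
Let $g,p:X\to\R_+$ and $\eta:X\to[0,1]$ be continuous, with $g$ bounded on bounded
sets. If (R2) holds, let all three be Lipschitz on bounded sets. Define
\[
J(t,x)=e^tg(\phi(t,x))\min_{s\in[0,t]}\eta(\phi(s,x))-\int_0^te^sp(\phi(s,x))\dd s,
\qquad W(x)=\sup_{0\le t<t_m(x)}J(t,x).
\]
Assume that for each $R>0$ there is $C>0$ such that
\begin{equation}\label{eq:conf}
\|x\|\le R,\ J(t,x)>0\quad\Rightarrow\quad t\le C,\ \ \phi([0,t],x)\subset B_C.
\end{equation}
Then $W$ is regular and bounded on bounded sets, and $W\ge g\eta\ge0$. If $\eta=1$
on $\phi([0,\tau],x)$, then
\begin{equation}\label{eq:dp}
e^\tau W(\phi(\tau,x))\le W(x)+\int_0^\tau e^sp(\phi(s,x))\dd s.
\end{equation}
\end{lemma}

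\begin{proof}
The bounds follow from \eqref{eq:conf} and $J(0,\cdot)=g\eta$. Fix $x$, and write
$g(s),p(s),\eta(s)$ for the values at $\phi(s,x)$. By \eqref{eq:flow},
\[
w(\tau):=e^\tau W(\phi(\tau,x))=\sup_{\tau\le t<t_m(x)}H(\tau,t),\qquad
H(\tau,t):=e^tg(t)\min_{[\tau,t]}\eta-\int_\tau^te^sp(s)\dd s.
\]
If $\eta=1$ on $[0,\tau]$, then $H(\tau,t)=J(t,x)+\int_0^\tau e^sp(s)\dd s$, which
proves \eqref{eq:dp}.

\emph{Continuity along trajectories.} Fix $b<t_m(x)$. By \eqref{eq:conf} there is
$G$ such that $e^tg(t)\le G$ whenever $\tau\le b$ and $H(\tau,t)>0$. Take such a
pair $(\tau,t)$ and any $\tau'\le b$. Let $I$ be the interval between $\tau$ and
$\tau'$. If $t\ge\tau'$, then
\[
H(\tau,t)\le H(\tau',t)+G\big(\max_I\eta-\min_I\eta\big)+\int_Ie^sp(s)\dd s.
\]
If $t<\tau'$, then $t\in I$, and $H(\tau,t)$ is close to $H(\tau',\tau')$ by uniform
continuity of $H$ on $\{0\le\tau\le t\le b\}$. Since $w\ge0$, we get
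$w(\tau)\le w(\tau')+o(1)$ uniformly as $|\tau-\tau'|\to0$. By symmetry, $w$ is
continuous.

\emph{Continuity under (R1).} Here $J$ is continuous on an open set, so $W$ is
lower semicontinuous. Suppose $x_n\to x$ and $W(x_n)\to\ell>0$. Choose $t_n$ with
$0<J(t_n,x_n)\to\ell$. By \eqref{eq:conf} we may assume $t_n\to t^*\le C$, and then
$\|\phi(s,x)\|\le C$ for $s<\min\{t^*,t_m(x)\}$. BIC forces $t^*<t_m(x)$. Thus
$\ell=J(t^*,x)\le W(x)$, and $W$ is upper semicontinuous.

\emph{Lipschitz continuity under (R2).} Given $R$, take $C$ from \eqref{eq:conf}
and $L$ from (R2). Let $x,x'\in B_R$, $\|x-x'\|\le1/L$ and $J(t,x)>0$. On $[0,t]$
both trajectories exist, lie in $B_{C+1}$, and differ by at most $L\|x-x'\|$. Hence
$J(t,x)\le J(t,x')+L'\|x-x'\|$, where $L'$ depends only on $R$. Therefore
$W(x)\le W(x')+L'\|x-x'\|$. Symmetry and convexity of $B_R$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:sum}
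Let $W_k:X\to\R_+$, $k\in\N$, be regular, bounded on bounded sets, and zero near
the origin. There are $c_k\in(0,2^{-k}]$ and $\psi_2\in\Kinf$ such that
$V=\sum_kc_kW_k$ is regular and $V(x)\le\psi_2(\|x\|)$.
\end{lemma}

\begin{proof}
Choose $c_k$ so small that on $B_k$ the function $c_kW_k$ is at most $2^{-k}$ and,
under (R2), has Lipschitz constant at most $2^{-k}$. The series converges uniformly
on bounded sets, and $V$ is regular. The nondecreasing function
$r\mapsto\sup_{B_r}V$ is finite and tends to $0$ as $r\to0$, so it has a $\Kinf$
majorant.
\end{proof}

\begin{theorem}[Converse theorem in implication form]\label{thm:conv}
Let $\Sigma$ be UGASMO with gain $\rho$, and let $\chi\in\Kinf$ satisfy $\chi>\rho$
on $(0,\infty)$. Then $\Sigma$ has a regular coercive OSS Lyapunov function
satisfying \eqref{eq:expimpl}.
\end{theorem}

\begin{proof}
\emph{Step 1: Construction.} Put $\rho_1=(\rho+\chi)/2$. The closed sets
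$F_0=\{(r,s):r\le\rho(s)\}$ and $F_1=\{(r,s):r\ge\rho_1(s)\}$ in $\R_+^2$ meet only
at the origin. So $\zeta=\dist(\cdot,F_0)/(\dist(\cdot,F_0)+\dist(\cdot,F_1))$ is
locally Lipschitz away from the origin. Choose $a_k>0$ with $3a_k\le1/k$ and
$\theta(3a_k,0)\le1/k$. Define $J_k,W_k$ as in Lemma~\ref{lem:value}, with $p=0$ and
\[
g_k(x)=(\|x\|-1/k)_+,\qquad
\eta_k(x)=\zeta(\|x\|,\|h(x)\|)\min\{1,(\|x\|/a_k-1)_+\},\qquad\eta_k(0)=0.
\]
If $J_k(t,x)>0$, then
\begin{equation}\label{eq:pos}
\|\phi(s,x)\|>\rho(\|y(s,x)\|)\ \text{ for }s\le t,\qquad\|\phi(t,x)\|>1/k.
\end{equation}
By UGASMO, $\|\phi(s,x)\|\le\theta(\|x\|,0)$ for $s\le t$, and
$\theta(\|x\|,t)>1/k$. Thus \eqref{eq:conf} holds and $W_k=0$ on $B_{3a_k}$. Apply
Lemma~\ref{lem:sum} to the functions $\max\{W_k,g_k\}$. The resulting function
$V=\sum_kc_k\max\{W_k,g_k\}$ is regular. It is coercive, with
$\psi_1(r)=\sum_kc_k(r-1/k)_+$.

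\emph{Step 2: Decay.} On the open set $O=\{z:\|z\|>\rho_1(\|h(z)\|)\}$ we have
$g_k\eta_k=g_k$, and hence $V=\sum_kc_kW_k$. Condition \eqref{eq:expimpl} is
trivial at $x=0$. Any other $x$ with $\|x\|\ge\chi(\|h(x)\|)$ lies in $O$, so
$\phi([0,\tau],x)\subset O$ for small $\tau>0$. For these $\tau$ we claim that
\[
W_k(\phi(\tau,x))\le e^{-\tau}W_k(x)\quad\text{for all }k.
\]
If $\|\phi(s,x)\|\ge2a_k$ on $[0,\tau]$, this is \eqref{eq:dp}. Otherwise
$\|\phi(s_0,x)\|<2a_k$ for some $s_0\le\tau$. Suppose that $J_k(t,\phi(\tau,x))>0$.
By \eqref{eq:pos}, UGASMO applies on $[s_0,\tau+t]$ and gives
$1/k<\|\phi(\tau+t,x)\|\le\theta(2a_k,0)\le1/k$, which is impossible. So
$W_k(\phi(\tau,x))=0$ in this case. Summing over $k$ gives
$V(\phi(\tau,x))\le e^{-\tau}V(x)$, and \eqref{eq:expimpl} follows.
\end{proof}

\begin{remark}
By the comparison principle, a Lyapunov function with gain $\chi$ yields UGASMO
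with gain $\chi$. So the gain in Theorem~\ref{thm:conv} is optimal up to the
strictness of the inequality $\chi>\rho$.
\end{remark}

\section{Converse OSS Lyapunov theorem in dissipation form}\label{sec:diss}

We now give two conditions under which OSS implies the dissipation form. The second
one excludes arbitrarily short output peaks.
\begin{enumerate}
\item[(P1)] There is $\kappa\in\Kinf$ such that for each $r>0$ there is $\tau>0$
with $\|\phi(t,x)\|\le\kappa(r)$ whenever $\|x\|\le r$, $t\le\tau$ and $t<t_m(x)$.
\item[(P2)] For all $R,\eps,\tau>0$ there is $m>0$ such that, if $\tau<t_m(x)$ and
$\phi([0,\tau],x)\subset B_R$, then
\[
\meas\{s\in[0,\tau]:\|y(s,x)-y(\tau,x)\|\le\eps\}\ge m.
\]
\end{enumerate}

\begin{theorem}[Lyapunov criterion in dissipation form]\label{thm:B}
Let $\Sigma$ satisfy (P1) and (P2). The following are equivalent:
\begin{enumerate}[(i)]
\item $\Sigma$ is OSS.
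\item There are $\psi,\nu,\sigma\in\Kinf$, locally Lipschitz on $(0,\infty)$, such
that
\begin{equation}\label{eq:disc}
e^t\psi(\|\phi(t,x)\|)\le\nu(\|x\|)+\int_0^te^s\sigma(\|y(s,x)\|)\dd s,
\qquad x\in X,\ t<t_m(x).
\end{equation}
\item $\Sigma$ has a regular coercive OSS Lyapunov function $V$ such that, for some
$\tilde\sigma\in\Kinf$,
\begin{equation}\label{eq:expdiss}
\dot V(x)\le-V(x)+\tilde\sigma(\|h(x)\|),\qquad x\in X.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:known} with Propositions~\ref{prop:disc}
and~\ref{prop:storage} below.
\end{proof}

Estimate \eqref{eq:disc} says that the scalar filter $\dot z=-z+\sigma(\|y\|)$,
$z(0)=0$, is a norm estimator: $\psi(\|\phi(t,x)\|)\le e^{-t}\nu(\|x\|)+z(t)$. To
prove it, we first show that large outputs on a set of small measure are harmless.

\begin{lemma}\label{lem:level}
Let $\Sigma$ be OSS and satisfy (P1), (P2). There are $\Lambda,\eps\in\Kinf$ with
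$\Lambda(r)\ge2r$, and numbers $\Theta(r)\ge1$, $m(r)>0$ for $r>0$, with the
following property. If $\|x\|\le r$, $t<t_m(x)$ and
\begin{equation}\label{eq:small}
\meas\{s\in[0,t]:\|y(s,x)\|\ge\eps(r)\}\le m(r),
\end{equation}
then $\|\phi(t,x)\|\le\Lambda(r)$. If also $t\ge\Theta(r)$, then
$\|\phi(t,x)\|\le r/2$.
\end{lemma}

\begin{proof}
Put $\Lambda(r)=\beta(\kappa(r),0)+\kappa(r)+2r$ and
$\eps(r)=\frac12\gamma^{-1}(r/4)$. Take $\tau$ from (P1), and choose
$\Theta(r)\ge\tau+1$ with $\beta(\kappa(r),\Theta(r)-\tau)\le r/4$. Let $2m(r)$ be
the constant in (P2) for $(\Lambda(r),\eps(r),\tau)$.

Let $t_1\le t$ be maximal with $\phi([0,t_1],x)\subset B_{\Lambda(r)}$. For
$s\in[\tau,t_1]$ we have $\|y(s,x)\|<2\eps(r)$, since otherwise (P2), applied on
$[s-\tau,s]$, would contradict \eqref{eq:small}. The OSS estimate started at time
$\tau$ now gives
\[
\|\phi(s,x)\|\le\beta(\kappa(r),s-\tau)+r/4,\qquad s\in[\tau,t_1].
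\]
Together with (P1), this shows that $\|\phi(t_1,x)\|<\Lambda(r)$. Hence $t_1=t$, and
both claims follow.
\end{proof}

\begin{proposition}\label{prop:disc}
In Theorem~\ref{thm:B}, (i) implies (ii).
\end{proposition}

\begin{proof}
\emph{Step 1: Weights.} For $j\in\mathbb Z$ let $\Lambda_j,\eps_j,\Theta_j,m_j$ be
the quantities of Lemma~\ref{lem:level} at $r=2^j$. Let $j^+$ be the least integer
with $2^{j^+}\ge\Lambda_j$. Then $j^+>j$, and $j^+\to-\infty$ as $j\to-\infty$. So
each integer equals $j^+$ for only finitely many $j$. Starting from $w_0=1$ and
proceeding recursively in both directions, we can therefore choose $w_j>0$ with
\[
e^{\Theta_j}w_{j-1}\le w_j\ \text{ for all }j,\qquad
b_j:=e^{\Theta_j}w_{j^+}/m_j\le2^j\ \text{ whenever }j^+<0.
\]
The $w_j$ increase from $0$ to $\infty$, and $\sum_{i\le j}b_i<\infty$. Define
$\psi,\nu,\sigma\in\Kinf$ by linear interpolation of
\[
\psi(\Lambda_j)=w_{j-1},\qquad\nu(2^{j-1})=w_j,\qquad
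\sigma(\eps_j)=2^j+\sum_{i\le j}b_i.
\]

\emph{Step 2: Stopping times.} The case $x=0$ is trivial. Fix $x\ne0$ and
$t<t_m(x)$. Put $t_0=0$ and choose $j_0$ with $2^{j_0-1}<\|x\|\le2^{j_0}$. Suppose
$t_n\le t$ and $j=j_n$ satisfy $\|\phi(t_n,x)\|\le2^j$. Let $t_{n+1}$ be the first
$s\in(t_n,t]$ such that
\[
\text{(a) }\ s-t_n=\Theta_j\qquad\text{or}\qquad
\text{(b) }\ \meas\{s'\in[t_n,s]:\|y(s',x)\|\ge\eps_j\}=m_j.
\]
If there is no such $s$, stop. If (a) holds, put $j_{n+1}=j-1$; then
$e^{t_{n+1}}w_{j_{n+1}}\le e^{t_n}w_{j_n}$. Otherwise put $j_{n+1}=j^+$; then
\[
e^{t_{n+1}}w_{j_{n+1}}\le e^{t_n}m_jb_j\le\int_{t_n}^{t_{n+1}}e^s\sigma(\|y(s,x)\|)\dd s.
\]
In both cases $\|\phi(t_{n+1},x)\|\le2^{j_{n+1}}$ by Lemma~\ref{lem:level}. By
induction,
\begin{equation}\label{eq:chain}
e^{t_n}w_{j_n}\le\nu(\|x\|)+\int_0^{t_n}e^s\sigma(\|y(s,x)\|)\dd s.
\end{equation}
Steps of type (a) last at least one time unit, so there are finitely many. All
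other steps raise the index, which is bounded above by \eqref{eq:chain}. Hence the
procedure stops at some $n$. With $j=j_n$ we then have $t-t_n<\Theta_j$ and, by
Lemma~\ref{lem:level}, $\|\phi(t,x)\|\le\Lambda_j$. Thus
$e^t\psi(\|\phi(t,x)\|)\le e^{t_n+\Theta_j}w_{j-1}\le e^{t_n}w_j$, and
\eqref{eq:chain} gives \eqref{eq:disc}.
\end{proof}

\begin{proposition}\label{prop:storage}
For every system, (ii) of Theorem~\ref{thm:B} implies (iii) with
$\tilde\sigma=2\sigma$.
\end{proposition}

\begin{proof}
Define $J_k,W_k$ as in Lemma~\ref{lem:value}, with $\eta=1$ and
\[
g_k(x)=(\psi(\|x\|)-2/k)_+,\qquad p_k(x)=2(\sigma(\|h(x)\|)-1/k)_+.
\]
Under (R2) these functions are Lipschitz on bounded sets. Fix $x$ and put
$I(t)=\frac12\int_0^te^sp_k(\phi(s,x))\dd s$. By \eqref{eq:disc},
\begin{equation}\label{eq:trunc}
e^s\psi(\|\phi(s,x)\|)\le\nu(\|x\|)+I(s)+e^s/k.
\end{equation}
If $J_k(t,x)>0$, it follows that $0<J_k(t,x)\le\nu(\|x\|)-I(t)-e^t/k$. Hence
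$e^t<k\nu(\|x\|)$, and \eqref{eq:trunc} gives $\psi(\|\phi(s,x)\|)\le2\nu(\|x\|)$ for
$s\le t$. So \eqref{eq:conf} holds, and $W_k(x)=0$ when $\nu(\|x\|)\le1/k$.

Let $V=\sum_kc_kW_k$ be given by Lemma~\ref{lem:sum}. It is coercive, with
$\psi_1=\sum_kc_k(\psi-2/k)_+$. By \eqref{eq:dp} and $\sum_kc_k\le1$,
\[
e^\tau V(\phi(\tau,x))\le V(x)+2\int_0^\tau e^s\sigma(\|y(s,x)\|)\dd s.
\]
Taking the Dini derivative at $\tau=0$ gives \eqref{eq:expdiss}.
\end{proof}

\section{The dissipation form for semilinear evolution equations}\label{sec:semi}

Let $A$ generate a $C_0$-semigroup $T$ on a Banach space $X$. Consider
\begin{equation}\label{eq:semi}
\dot x=Ax+f(x),\qquad y=h(x).
\end{equation}
Throughout this section, $f:X\to X$ and $h:X\to Y$ are Lipschitz on bounded sets,
and $f(0)=0$. The maximal mild solutions form a system with the BIC property
\cite[Theorem~6.1.4]{Pazy}, and Gronwall's inequality gives (R2).

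\begin{definition}
$T$ has \emph{uniformly precompact orbits} if for all $0<a<b$ and $\delta>0$ there is
$N\in\N$ such that, for each $x\in B_1$, the set $\{T(t)x:a\le t\le b\}$ is covered by
$N$ balls of radius $\delta$.
\end{definition}

The centres of the balls may depend on $x$. If $T$ is norm continuous for $t>0$, for
instance analytic or compact, then $T([a,b])$ is compact in $\mathcal L(X)$, so $T$
has uniformly precompact orbits. We can now state the main result.

\begin{theorem}[Semigroup criterion for the dissipation form]\label{thm:main}
The following are equivalent:
\begin{enumerate}[(i)]
\item $T$ has uniformly precompact orbits.
\item For all $f$, $Y$ and $h$, system \eqref{eq:semi} is OSS if and only if it has a
coercive OSS Lyapunov function that is Lipschitz on bounded sets and satisfies
\eqref{eq:expdiss}.
\item For all $f$ and all globally Lipschitz $h:X\to\R$ with $h(0)=0$, OSS of
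\eqref{eq:semi} implies the existence of a coercive OSS Lyapunov function in
dissipation form.
\end{enumerate}
If $X$ is a Hilbert space, they are also equivalent to each of the following:
\begin{enumerate}
\item[(iv)] The assertion in (iii) holds for all bounded linear $f$.
\item[(v)] $T$ is norm continuous for $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} and Theorem~\ref{thm:B} give (i)$\Rightarrow$(ii). The
implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are trivial, and
(v)$\Rightarrow$(i) was noted above. Propositions~\ref{prop:banach}
and~\ref{prop:hilbert} give (iii)$\Rightarrow$(i) and (iv)$\Rightarrow$(v).
\end{proof}

On general Banach spaces, (i) is strictly weaker than (v); see
Proposition~\ref{prop:example}.

Let $M=\sup_{t\le1}\|T(t)\|$ and $x\in B_R$. As long as $t\le1$ and the solution stays
in $B_{MR+1}$, we have $\|\phi(t,x)-T(t)x\|\le tM\sup_{B_{MR+1}}\|f\|$. So
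\eqref{eq:semi} has the following property.
\begin{enumerate}
\item[(N)] For all $R,\delta>0$ there is $\tau_0\in(0,1]$ such that $t_m(x)>\tau_0$ and
$\|\phi(t,x)-T(t)x\|\le\delta$ for $x\in B_R$, $t\le\tau_0$.
\end{enumerate}

\begin{proposition}\label{prop:suff}
Let a system on $X$ satisfy (N), with $h$ Lipschitz on bounded sets. Then (P1) holds.
If $T$ has uniformly precompact orbits, then (P2) holds as well.
\end{proposition}

\begin{proof}
Taking $R=\delta=r$ in (N) gives (P1) with $\kappa(r)=(M+1)r$. For (P2), let $L>0$ be a
Lipschitz constant of $h$ on $B_R$. Put $\delta=\eps/(3L)$ and take $\tau_0\le\tau$ from
(N). The state $z=\phi(\tau-\tau_0,x)$ lies in $B_R$. By Lemma~\ref{lem:up}(iii), there
is $m>0$, independent of $z$, such that $\|T(s)z-T(\tau_0)z\|\le\delta$ on a subset of
$[0,\tau_0]$ of measure at least $m$. On this set
$\|\phi(s,z)-\phi(\tau_0,z)\|\le3\delta$, and therefore
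$\|y(\tau-\tau_0+s,x)-y(\tau,x)\|\le\eps$.
\end{proof}

\subsection{Uniform precompactness is necessary}

\begin{proposition}\label{prop:banach}
Suppose that $T$ does not have uniformly precompact orbits. Then there are $f$ and a
globally Lipschitz $h:X\to\R$ with $h(0)=0$ such that \eqref{eq:semi} is OSS but has no
coercive OSS Lyapunov function in dissipation form.
\end{proposition}

\begin{proof}
Hypothesis and conclusion are unaffected by an equivalent renorming. They are also
unaffected by replacing $A$ with $A-\omega$, since $f$ absorbs the difference. So we may
assume $\|T(t)\|\le1$. We take $f(x)=\|x\|x$. Substitution in the variation of constants
formula shows that
\begin{equation}\label{eq:explicit}
\phi(t,x)=\frac{T(t)x}{D(t,x)},\qquad D(t,x):=1-\int_0^t\|T(s)x\|\dd s,
\end{equation}
as long as $D(t,x)>0$. For $x\ne0$ write $\hat x=x/\|x\|$, and recall that
$\|\hat x-\hat v\|\le2\|x-v\|/\|v\|$.

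\emph{Step 1: Trajectories that linger in no direction.} By Lemma~\ref{lem:up}(ii), there
are $\tau,\delta>0$ and $x_n\in B_1$ with
\[
\sup_{z\in X}\meas\{s\in[0,2\tau]:\|T(s)x_n-z\|\le\delta\}\to0.
\]
Take $z=0$ and use that $\|T(s)x_n\|$ is nonincreasing. After discarding finitely many
$n$, we get $\delta<\|T(s)x_n\|\le1$ on $[0,\tau]$. Put $u_n(s)=T(s)x_n/\|T(s)x_n\|$. If
$\|u_n(s)-z\|\le\delta/2$, then $T(s)x_n$ is within $\delta/2$ of the segment $[0,1]z$.
This segment has length at most $2$, so it is covered by at most $4/\delta+1$ balls of
radius $\delta/2$. Hence
\[
q_n:=\sup_{z\in X}\meas\{s\in[0,\tau]:\|u_n(s)-z\|\le\delta/2\}\to0.
\]
Define $b_n\in[\tau\delta,\tau]$ by $\int_0^{b_n}\|T(s)x_n\|\dd s=\tau\delta$. For $t<b_n$,
formula \eqref{eq:explicit} gives
\begin{equation}\label{eq:vn}
v_n(t):=\phi\Big(t,\frac{x_n}{\tau\delta}\Big)=\frac{T(t)x_n}{\int_t^{b_n}\|T(s)x_n\|\dd s},
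\qquad1\le(b_n-t)\|v_n(t)\|\le\frac1\delta.
\end{equation}

\emph{Step 2: The output.} The interval $I_{n,j}=[b_n(1-2^{-j}),b_n(1-2^{-j-1})]$,
$j\ge0$, has length at least $\tau\delta2^{-j-1}$. We choose recursively indices $n_k$ and
times $t_{k,j}\in I_{n_k,j}$, $1\le j\le k$, such that $q_{n_k}\le k^{-3}$ and
\[
\dist\big(u_{n_k}(t_{k,j}),Q_k\big)>\delta/4,\qquad Q_k:=\bigcup_{i<k}u_{n_i}([0,\tau]).
\]
This is possible because the compact set $Q_k$ is covered by some number $N$ of balls of
radius $\delta/4$. So $u_n$ spends time at most $Nq_n$ within distance $\delta/4$ of $Q_k$,
and $Nq_n<\tau\delta2^{-k-1}$ for large $n$.

Let $Z$ be the set of all points $u_{n_k}(t_{k,j})$, and put
\[
G_k=\{t\in[0,b_{n_k}(1-2^{-k})]:\dist(u_{n_k}(t),Z)\ge\delta/4\}.
\]
Points of $Z$ chosen after stage $k$ are farther than $\delta/4$ from $u_{n_k}([0,\tau])$.
There are at most $k^2$ other points. Therefore
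\begin{equation}\label{eq:bad}
\meas\big([0,b_{n_k}(1-2^{-k})]\setminus G_k\big)\le k^2q_{n_k}\le1/k.
\end{equation}
Define $h=\dist(\cdot,K)$, where $K=\{0\}\cup\bigcup_kv_{n_k}(G_k)$.

\emph{Step 3: The system is OSS.} Put $\eps=\delta^2/64$ and
$S=\{x:h(x)\le\eps\|x\|\}$. Let $x\in S\setminus\{0\}$. There is $v\in K$ with
$\|x-v\|\le2\eps\|x\|$. Then $v\neq0$, $\|x-v\|\le4\eps\|v\|$ and
$\|\hat x-\hat v\|\le4\eps$. In particular,
\begin{equation}\label{eq:far}
\dist(\hat x,Z)\ge\delta/4-4\eps>\delta/8\qquad\text{for all }x\in S\setminus\{0\}.
\end{equation}
Write $v=v_n(t_0)$ with $n=n_k$ and $t_0\in I_{n,j}$, $j<k$. Put $t_1=t_{k,j+1}$ and
$s_1=t_1-t_0\in[0,\tau]$. Then $b_n-t_1\ge(b_n-t_0)/4$. For $s\le s_1$, \eqref{eq:vn} gives
\[
D(s,v)\ge\frac{\int_{t_1}^{b_n}\|T(r)x_n\|\dd r}{\int_{t_0}^{b_n}\|T(r)x_n\|\dd r}\ge\frac\delta4,
\qquad|D(s,x)-D(s,v)|\le4\eps(b_n-t_0)\|v\|\le\frac\delta{16}.
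\]
Hence $s_1<t_m(x)$, and $\|\phi(s,x)\|\le8\|x\|/\delta$ for $s\le s_1$.

Since $\|T(s_1)v\|\ge\delta\|v\|$, we also have
$\|T(s_1)x-T(s_1)v\|\le\frac\delta{16}\|T(s_1)v\|$. So $\phi(s_1,x)$ is nonzero, and its
direction is within $\delta/8$ of $u_n(t_1)\in Z$. By \eqref{eq:far},
$\phi(s_1,x)\notin S$.

Thus a nonzero trajectory that stays in $S$ on $[0,t]$ has $t<s_1\le\tau$. This proves
UGASMO with $\rho(r)=r/\eps$ and $\theta(r,t)=8re^{\tau-t}/\delta$. By
Proposition~\ref{prop:known}, the system is OSS.

\emph{Step 4: The dissipation form fails.} Suppose that a coercive $V$ satisfies
\eqref{eq:int}. Fix $j$, let $k\ge j$, and follow $v_{n_k}$ up to time $b_{n_k}(1-2^{-j})$.
By \eqref{eq:vn}, the final norm is at least $2^j/\tau$, and the output is at most
$2^j/(\tau\delta^2)$ throughout. The output vanishes on $G_k$. So \eqref{eq:int} and
\eqref{eq:bad} give
\[
\psi_1\Big(\frac{2^j}\tau\Big)\le\psi_2\Big(\frac1{\tau\delta}\Big)
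+\frac1k\,\sigma\Big(\frac{2^j}{\tau\delta^2}\Big).
\]
Letting first $k\to\infty$ and then $j\to\infty$ yields a contradiction.
\end{proof}

\subsection{On Hilbert spaces, norm continuity is necessary even for linear dynamics}

The preceding example uses finite escape times. On Hilbert spaces they can be avoided. We
use You's theorem \cite{You}, \cite[Theorem~II.4.20]{EN}: if $\omega$ exceeds the growth
bound of a $C_0$-semigroup on a complex Hilbert space, then the semigroup is norm continuous
for $t>0$ if and only if $\|(\omega+i\mu-A)^{-1}\|\to0$ as $|\mu|\to\infty$. Below,
$\ell^2$ is the complex sequence space with the real inner product
$\re\langle\cdot,\cdot\rangle$.

\begin{lemma}\label{lem:rot}
Let $X$ be a Hilbert space, and suppose that $T$ is not norm continuous for $t>0$. Then there
are $B\in\mathcal L(X)$, distinct $\lambda_j\in\N$, $a>0$, and a real-linear map
$P:\ell^2\to X$ with $a\|\zeta\|\le\|P\zeta\|\le2\|\zeta\|$, such that the semigroup $S$
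generated by $A+B$ satisfies $S(t)P\zeta=P\big((e^{i\lambda_jt}\zeta_j)_j\big)$ for finitely
supported $\zeta$.
\end{lemma}

\begin{proof}
\emph{Step 1: Approximate eigenvectors.} On the complexification of $X$, put
$R(\mu)=(\omega+i\mu-A)^{-1}$. This family is bounded, and $\|R(-\mu)\|=\|R(\mu)\|$. By the
Riemann--Lebesgue lemma, $R(\mu)$ and $R(\mu)^*$ tend to zero strongly as $\mu\to\infty$.
You's theorem gives $\mu_j\to\infty$ and unit vectors $d_j$ with $\inf_j\|R(\mu_j)d_j\|>0$.
Pass to a weakly convergent subsequence, subtract its limit, and rescale. We may then assume
that $(d_j)$ is weakly null and that $e_j=R(\mu_j)d_j$ has norm one. The sequence $(e_j)$ is
weakly null because $R(\mu_j)^*\to0$ strongly. We may also assume that the integers
$\lambda_j=\lfloor\mu_j\rfloor$ are positive and distinct. The vectors
\[
g_j:=(A-i\lambda_j)e_j=(\omega+i(\mu_j-\lambda_j))e_j-d_j
\]
are bounded and weakly null. Define real-linear maps $P_j,G_j:\mathbb C\to X$ by
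$P_jz=\re(ze_j)$ and $G_jz=\re(zg_j)$. Then $\|P_j\|\le1$ and
\begin{equation}\label{eq:APj}
AP_jz=P_j(i\lambda_jz)+G_jz.
\end{equation}
The identity $T(t)e_j-e^{i\lambda_jt}e_j=\int_0^te^{i\lambda_j(t-s)}T(s)g_j\dd s$ shows that
$P_j(iz)=T(\frac\pi{2\lambda_j})P_jz+O(1/\lambda_j)$ for $|z|=1$. Also
$\|P_jz\|^2+\|P_j(iz)\|^2=1$. So there is $c\in(0,1]$ with $\|P_jz\|\ge c|z|$ for all large $j$.

\emph{Step 2: The perturbation.} For fixed $l$, weak convergence gives $P_l^*P_j\to0$ and
$G_l^*G_j\to0$. After passing to a subsequence and relabelling, the lower bound holds for all
$j$, and
\[
\|P_l^*P_j\|+\|G_l^*G_j\|\le c^22^{-l-j-1},\qquad l\ne j.
\]
Expanding squared norms shows that $P\zeta=\sum_jP_j\zeta_j$ and $G\zeta=\sum_jG_j\zeta_j$ are
bounded on $\ell^2$, and that $\frac c2\|\zeta\|\le\|P\zeta\|\le2\|\zeta\|$. Put $B=-GP^{-1}$ on
the closed range of $P$, and $B=0$ on its orthogonal complement. By \eqref{eq:APj},
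$(A+B)P_jz=P_j(i\lambda_jz)$, which gives the formula for $S$.
\end{proof}

\begin{proposition}\label{prop:hilbert}
In the situation of Lemma~\ref{lem:rot}, there is a $1$-Lipschitz $h:X\to\R$ with $h(0)=0$ such
that $\dot x=(A+B)x$, $y=h(x)$, is OSS but has no coercive OSS Lyapunov function in dissipation
form.
\end{proposition}

\begin{proof}
Choose disjoint sets $F_N\subset\N$ with $N$ elements each. Let $\xi_N(t)\in\ell^2$ be the unit
vector with entries $N^{-1/2}e^{i\lambda_jt}$ for $j\in F_N$, and zero elsewhere. Then $P\xi_N$ is
a $2\pi$-periodic trajectory. The function
\[
c_N(t)=\re\langle\xi_N(t),\xi_N(0)\rangle=\frac1N\sum_{j\in F_N}\cos\lambda_jt
\]
satisfies $\int_0^{2\pi}c_N^2=\pi/N$. So the complement of $E_N=\{t\in[0,2\pi]:|c_N(t)|\le1/2\}$ in
$[0,2\pi]$ has measure at most $4\pi/N$. Define
\[
K=\{rP\xi_N(t):r\in\R,\ N\in\N,\ t\in E_N\},\qquad h=\dist(\cdot,K).
\]

\emph{The system is OSS.} For any $N'$ and $t\in E_{N'}$, the inner product of $\xi_{N'}(t)$ with
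$\xi_N(0)$ has modulus at most $1/2$. So $\xi_N(0)$ is at distance at least $1/2$ from the line
$\R\xi_{N'}(t)$, and $h(rP\xi_N(0))\ge a|r|/2$. Every $v=rP\xi_N(t)\in K$ has $\|v\|\le2|r|$ and
reaches $rP\xi_N(0)$ within time $2\pi$. Put $M_1=\sup_{t\le2\pi}\|S(t)\|$. For $x\in X$ and
$v\in K$ we obtain
\[
\max_{t\le2\pi}h(S(t)x)\ge\tfrac a4\|v\|-M_1\|x-v\|\ge\tfrac a4\|x\|-\big(\tfrac a4+M_1\big)\|x-v\|.
\]
Since $\inf_{v\in K}\|x-v\|=h(x)$, this gives $\|x\|\le C\max_{t\le2\pi}h(S(t)x)$ for a constant
$C$. Hence, for all $t\ge0$,
\[
\|S(t)x\|\le M_1e^{2\pi-t}\|x\|+M_1C\max_{s\le t}h(S(s)x).
\]

\emph{The dissipation form fails.} Along $P\xi_N$ the norm is at least $a$, and the output is at
most $2$ and vanishes on $E_N$. Over one period, \eqref{eq:int} would give
$2\pi\alpha(a)\le4\pi\sigma(2)/N$ for every $N$. This is impossible.
\end{proof}

\section{Applications}\label{sec:appl}

Property (N) also holds for parabolic equations with unbounded nonlinearities. If the output factors
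through a compact operator on a reflexive space, no condition on the semigroup is needed.

\begin{corollary}\label{cor:pde}
In each of the following cases, $\dot x=Ax+f(x)$, $y=h(x)$, with $f(0)=0$, is OSS if and only if it
has a coercive OSS Lyapunov function that is Lipschitz on bounded sets and satisfies
\eqref{eq:expdiss}.
\begin{enumerate}[(i)]
\item $A$ generates an analytic $C_0$-semigroup on a Banach space $E$, the state space $X$ is the
fractional power space $E^\vartheta$ with $0\le\vartheta<1$, and $f:X\to E$, $h:X\to Y$ are Lipschitz on
bounded sets.
\item $A$ generates a $C_0$-semigroup on a reflexive space $X$, and $h=h_0\circ C$ with $C$ a compact
linear operator into a Banach space. The maps $f:X\to X$ and $h_0$ are Lipschitz on bounded sets.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:B}, it suffices to check (R2), (P1) and (P2).

(i) Maximal solutions exist, are unique, and satisfy BIC \cite[Section~3.3]{Henry}. On bounded time
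intervals $\|T(t)\|_{\mathcal L(E,X)}\le ct^{-\vartheta}$. The singular Gronwall inequality
\cite[Lemma~7.1.1]{Henry} then gives (R2). While a solution stays in a fixed ball,
$\|\phi(t,x)-T(t)x\|=O(t^{1-\vartheta})$ uniformly, which gives (N). The semigroup is analytic on $X$,
so Proposition~\ref{prop:suff} applies.

(ii) Only (P2) remains. Since $X$ is reflexive, $T^*$ is strongly continuous. As $C^*$ is compact,
$\|CT(t)-C\|=\|(T(t)^*-I)C^*\|\to0$ for $t\to0$. By (N), there is $\tau_0\in(0,\tau]$ such that
$y(\cdot,z)$ oscillates by at most $\eps$ on $[0,\tau_0]$ for all $z\in B_R$. Taking
$z=\phi(\tau-\tau_0,x)$ gives (P2) with $m=\tau_0$.
\end{proof}

Case (i) contains, for example, $x_t=x_{zz}-xx_z+p(x)$ in $H^1_0(0,1)$ with pointwise measurements,
where $p$ is a polynomial with $p(0)=0$. Case (ii) contains semilinear wave equations in the energy
space that are observed through finitely many bounded functionals.

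For linear systems all comparison functions can be taken linear. In particular, the next result shows
that exponential OSS implies the exponential dissipation form of \cite[Definition~2.4]{CMWlin} when the
semigroup is analytic.

\begin{corollary}
Let $T$ have uniformly precompact orbits, and let $\dot x=Ax$, $y=Cx$, with $C\in\mathcal L(X,Y)$, be
OSS. Then there are $c,\mu>0$ and a function $V$, continuous along trajectories, with
$\|x\|\le V(x)\le c\|x\|$ and $\dot V(x)\le-\mu V(x)+c\|Cx\|$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:level} with $r=1$, and write $\Theta=\Theta(1)$. If $\|x\|=1$, then either
$\|T(\Theta)x\|\le1/2$ or $\int_0^\Theta\|y(s,x)\|\dd s>\eps(1)m(1)$. By homogeneity, there is $c_0$ with
$\|T(\Theta)x\|\le\frac12\|x\|+c_0\int_0^\Theta\|y(s,x)\|\dd s$ for all $x$. Put $\mu=(\ln2)/\Theta$.
Iteration gives $c>0$ such that
\[
F(t,x):=e^{\mu t}\|T(t)x\|-c\int_0^te^{\mu s}\|y(s,x)\|\dd s\le c\|x\|,\qquad t\ge0.
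\]
Let $V(x)=\sup_{t\ge0}F(t,x)$. Then
$e^{\mu\tau}V(T(\tau)x)=\sup_{t\ge\tau}F(t,x)+c\int_0^\tau e^{\mu s}\|y(s,x)\|\dd s$. The supremum on the
right is continuous and nonincreasing in $\tau$, and the claims follow.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}

\textbf{Comparison with earlier constructions.}
The function in \cite{CMW} is a weighted supremum stopped at an entrance time, to which a cutoff is
applied afterwards. We put the running minimum of the cutoff inside the supremum. This avoids the
entrance time, which may depend discontinuously on the state. For ODEs, the idea of softening this
boundary to obtain a continuous value function appears in \cite{KSW}, where the dynamics are modified.
Truncating at levels $1/k$ and summing is a classical device; see \cite[Theorem~3.4]{KJ} and \cite{BM}.
The functions in Proposition~\ref{prop:storage} are discounted versions of the available storage of
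Willems \cite{Willems}. A related construction for ODEs, which starts from an assumed discounted integral
estimate, is given in \cite{SM}.

\textbf{Relation to the linear theory.}
The counterexample in \cite{CMWlin} is a particular system with a linear output.
Propositions~\ref{prop:banach} and~\ref{prop:hilbert} apply to every generator that violates the
criterion, but their outputs are nonlinear. They make no assertion about linear outputs.

\textbf{Scope.}
Theorem~\ref{thm:main} classifies generators. An individual system may have the dissipation form although
its generator violates the criterion, as Corollary~\ref{cor:pde}(ii) shows. On general Banach spaces, we
have not shown that the criterion remains necessary when $f$ is required to be globally Lipschitz.
Smoothness of $V$ and systems with inputs are not treated here.

\appendix
\section*{Appendix}

\section{Uniform precompactness and occupation times}

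\begin{lemma}\label{lem:up}
For a $C_0$-semigroup $T$, the following are equivalent:
\begin{enumerate}[(i)]
\item $T$ has uniformly precompact orbits.
\item $\inf_{x\in B_1}\sup_{z\in X}\meas\{s\in[0,\tau]:\|T(s)x-z\|\le\delta\}>0$ for all $\tau,\delta>0$.
\item $\inf_{x\in B_1}\meas\{s\in[0,\tau]:\|T(s)x-T(\tau)x\|\le\delta\}>0$ for all $\tau,\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). If $N$ balls cover the orbit over $[\tau/2,\tau]$, one of them is occupied for time at
least $\tau/(2N)$.

(ii)$\Rightarrow$(iii). Let $M=\sup_{t\le\tau}\|T(t)\|$. There is $m>0$ such that, for each $x\in B_1$ and a
suitable $z$, the compact set $E=\{s\in[0,\tau]:\|T(s)x-z\|\le\delta/(2M)\}$ has measure at least $m$. Put
$s_1=\max E$. For $s\in E$,
\[
\|T(s+\tau-s_1)x-T(\tau)x\|\le M\|T(s)x-T(s_1)x\|\le\delta.
\]
The translate $E+\tau-s_1$ lies in $[0,\tau]$, which proves (iii).

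(iii)$\Rightarrow$(i). Let $M=\sup_{t\le b}\|T(t)\|$, and let $m$ be the infimum in (iii) for
$(a,\delta/(2M))$. Fix $x\in B_1$. For $t\in[a,b]$, apply (iii) to $T(t-a)x/M$. It shows that
$\{s\in[0,b]:\|T(s)x-T(t)x\|\le\delta/2\}$ has measure at least $m$. For orbit points more than $\delta$ apart,
these sets are disjoint. A maximal family of such points thus has at most $b/m$ members, and the closed
$\delta$-balls around them cover the orbit segment.
\end{proof}

\section{Uniform precompactness does not imply norm continuity}

\begin{proposition}\label{prop:example}
There is a $C_0$-semigroup on a Banach space that has uniformly precompact orbits and is norm continuous at no
$t>0$.
\end{proposition}

\begin{proof}
Write $|\cdot|_p$ for the norm of $\ell^p$. Let $X$ be the Banach space of sequences $x=(x_j)$ of measurable
complex functions on $(0,1)$ with $\|x\|=\int_0^1|x(s)|_{1+s}\dd s<\infty$. Elements with finitely many nonzero
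components are dense. Since $|\cdot|_{1+s}\le|\cdot|_{1+r}$ for $r\le s$, a scalar kernel $k(s,r)$ supported in
$\{r\le s\}$ defines an operator on $X$ of norm at most $\sup_r\int_0^1|k(s,r)|\dd s$.

Let $Q(t)$ be convolution with $k_t(s)=s^{t-1}/\Gamma(t)$, that is, the Riemann--Liouville semigroup acting on
each component. By the kernel bound and density, $Q$ is a $C_0$-semigroup on $X$, and it is norm continuous for
$t>0$. Define the $C_0$-semigroup $T(t)x=(e^{ijt}Q(t)x_j)_j$. If $x_j=1$ and all other components vanish, then
$\|x\|=1$ and $\|T(t+\pi/j)x-T(t)x\|\ge\|k_t*1\|_{L^1}$. So $T$ is norm continuous at no $t>0$.

Fix $0<a<b$ and $\delta>0$. We claim that there is $N$ such that, for each $x\in B_1$, the element $Q(a/2)x$ is
within $2\delta$ of some $v$ with at most $N$ nonzero components. Put $k=k_{a/2}$. For $L\in\N$, let
$\kappa_l(s)=k(s-l/L)$ if $s\ge(l+1)/L$, and $\kappa_l(s)=0$ otherwise. By the kernel bound and continuity of
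translations in $L^1$, we can fix $L$ so that, for all $x\in B_1$,
\[
\Big\|Q(a/2)x-\sum_{l=1}^L\kappa_lv_l\Big\|\le\delta,\qquad v_l:=\int_{(l-1)/L}^{l/L}x(r)\dd r.
\]
Here $\sum_l|v_l|_{1+l/L}\le1$. For $p<q$, keeping only the $n$ largest entries of a sequence $w$ changes it in
$\ell^q$ by at most $n^{1/q-1/p}|w|_p$ (Stechkin's inequality). Apply this to each $v_l$, with $p=1+l/L$ and
$q=1+s\ge p+1/L$. The sum changes in $X$ by at most $n^{-1/(4L)}\|k\|_{L^1}$. For large $n$, this proves the claim
with $N=nL$.

For $t\in[a,b]$, the point $T(t)x$ is within $2\delta\sup_{s\le b}\|T(s)\|$ of $T(t-a/2)v$. The latter point arises
from $v$ by applying an operator from the norm compact set $Q([a/2,b])$ and then $N$ unimodular factors. The norms
of the elements $v$ are uniformly bounded. So these points are covered by a number of $\delta$-balls that does not
depend on $x$. As $\delta$ is arbitrary, $T$ has uniformly precompact orbits.
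\end{proof}

\end{document}
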